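# NECESSARY AND SUFFICIENT REACHABILITY CONDITIONS FOR ROBUST GLOBAL STABILIZABILITY WITH A PRESCRIBED SAMPLING RATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Kravaris showed that a local sampled-data stabilizer, together with a countable chain of sets linked by constant controls, yields robust global stabilization with positive sampling rate. Under their standing hypotheses on the vector field, we prove that this condition is also necessary, with no loss in the maximum allowable sampling period $h$. We also show that it is equivalent to a pointwise controllability property, in which every switch of the input may be late by up to $h$, and to the existence of a sampled-data Lyapunov function that is locally semiconcave away from the origin. As a consequence, if some causal controller with suitably bounded inputs stabilizes uniformly for all sampling intervals in $[a,b]$, where $0<a<b$, then a static feedback does so for all sampling intervals in $(0,b-a]$. The number $b-a$ cannot be improved in general.

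# 1. Introduction

Consider the uncertain control system

$$\dot x(t)=f(d(t),x(t),u(t)),\qquad d(t)\in D\subseteq\mathbb R^l,\quad x(t)\in\mathbb R^n,\quad u(t)\in U\subseteq\mathbb R^m. \tag{1.1}$$

A feedback $k$, applied with zero-order hold at times $0=\tau_0<\tau_1<\cdots\to\infty$, produces the closed loop

$$\dot x(t)=f(d(t),x(t),k(x(\tau_i))),\qquad t\in[\tau_i,\tau_{i+1}). \tag{1.2}$$

Given $h>0$, we ask when one feedback can make the origin globally asymptotically stable, uniformly over all disturbances and all schedules with $\tau_{i+1}-\tau_i\le h$.

Earlier work on this question and its neighbors falls into the following groups.

* **Sufficient conditions.** Karafyllis and Kravaris [8] assume a local stabilizer and a chain of sets, each of which is sent into the union of its predecessors by a constant control. This is the closest work to ours. Other results use Lyapunov inequalities [7], homogeneity [6] or feedforward structure [9].
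* **Converse theorems without a prescribed rate.** Asymptotic controllability implies the existence of sample-and-hold stabilizers [4], patchy feedbacks [2], and patchy or semiconcave control Lyapunov functions [5,14]. Under sampling, these give semiglobal practical stability, with a period that depends on the region and on the accuracy. In [15], a pointwise decrease condition gives semiglobal stabilization by inputs that vary between samples.
* **Converse theorems in discrete time.** These include smooth control Lyapunov functions [10], completeness of finite abstractions [12,13], and elimination of controller memory for switched systems [1]. They do not address schedules whose gaps may be arbitrarily short.

To our knowledge, it has not been determined whether the method of [8] applies to every stabilizable system, or how much sampling period it sacrifices. A converse faces two difficulties.

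1) Under fast sampling, a general stabilizer may change its value arbitrarily many times before the state gets near the origin. A chain allows only a bounded number of changes, whatever the schedule.

2) A chain needs some time to move the state into earlier sets, and must then keep it there for a further time $h$. The given stabilizer, however, guarantees nothing about holding times longer than $h$.

Theorem 3.1 overcomes both difficulties. For each fixed $h$, it shows that the hypotheses of [8, Theorem 3.2] are necessary, and it gives four further equivalent conditions. One of them is checked at one state at a time, and involves no local stabilizer and no ordering of sets. Theorem 3.2 strengthens [8, Theorem 3.1]: under a necessary controllability condition, the finite chain may end in any bounded set. Corollary 3.3 treats sampling intervals in $[a,b]$. Section 4 shows that this corollary is sharp and that infinite chains cannot be avoided.

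Three ideas are borrowed. Covering the state space by ordered tubes around trajectories is due to Ancona and Bressan [2]. Following an auxiliary trajectory is the "control with a guide" of Krasovskii and Subbotin [11]. Our plans are a form of minimax reachability [3].

**Notations**

* $\mathbb B_s$ is the closed ball of radius $s$ about $0\in\mathbb R^n$. We put $\mathcal N(A,\varepsilon)=\{z:\operatorname{dist}(z,A)<\varepsilon\}$, which is empty if $A$ is empty.
* $\mathcal D$ is the set of measurable, locally essentially bounded maps $d:[0,\infty)\to D$.
* The classes $K_\infty$ and $KL$ have their usual meaning. A function is *proper* if it is continuous, positive definite and radially unbounded.
* $V$ is *locally semiconcave* on an open set if each point of the set has a ball around it on which $V(x)-C|x|^2$ is concave for some $C$.
* A *schedule* is a sequence $0=\tau_0<\tau_1<\cdots\to\infty$. It is an *$h$-schedule* if all its gaps $\tau_{i+1}-\tau_i$ are at most $h$.

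# 2. Assumptions and Reachability Notions for Sampled-Data Systems

Throughout, $D\ne\emptyset$, $0\in U$, and the standing hypotheses of [8] are in force.

**(H1)** The map $f$ is continuous. For each bounded $S\subset\mathbb R^n\times U$ there is $L\ge0$ with

$$(x-y)'(f(d,x,u)-f(d,y,u))\le L|x-y|^2\qquad\text{for }(x,u),(y,u)\in S,\ d\in D.$$

**(H2)** There is $\gamma\in K_\infty$ with $|f(d,x,u)|\le\gamma(|x|+|u|)$ for all $d,x,u$.

No compactness or convexity of $D$ or $U$ is assumed. We write $\phi(t,x,v,d)$ for the solution from $x$ under the constant control $v$. Any condition on $\phi(t,x,v,d)$ includes existence up to time $t$. For bounded $W\subseteq U$, put

$$M(s,W)=\sup\{|f(d,z,v)|:d\in D,\ |z|\le s,\ v\in W\}<\infty.$$

Let $L$ be a constant of (H1) for $\mathbb B_{3\rho}\times W$. If $v\in W$, $|\phi(t,y,v,d)|\le\rho$ on $[0,T]$, and $e^{LT}|z-y|\le\rho$, then

$$|\phi(t,z,v,d)-\phi(t,y,v,d)|\le e^{Lt}|z-y|,\qquad t\in[0,T]. \tag{2.1}$$

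Indeed, Gronwall's inequality gives (2.1) while the solution from $z$ stays in $\mathbb B_{3\rho}$, and (2.1) confines that solution to $\mathbb B_{2\rho}$.

**Definition 2.1** ([8])**:** *A feedback $k:\mathbb R^n\to U$ is **admissible** if it is locally bounded, $k(0)=0$, and $|f(d,z,k(x))|\le\kappa(|z|+|x|)$ for some $\kappa\in K_\infty$ and all $d,z,x$. System (1.1) is **$h$-stabilizable** if there are an admissible $k$ and $\sigma\in KL$ such that, for all initial states, all $d\in\mathcal D$ and all $h$-schedules, the solution of (1.2) satisfies*

$$|x(t)|\le\sigma(|x(0)|,t),\qquad t\ge0. \tag{2.2}$$

Stabilizability with positive sampling rate means $h$-stabilizability for some $h>0$. For locally bounded $k$ with $k(0)=0$, the function $\kappa$ exists exactly when $M(s,k(\mathbb B_s))\to0$ as $s\to0$.

**Definition 2.2** ([8])**:** *A set $A$ is **$r$-robustly reachable** from $\Omega$ if there are $v\in U$, $c\ge0$, and continuous nondecreasing functions $\alpha,\beta$ vanishing at $0$, with the following property. For all $x\in\Omega$ and $d\in\mathcal D$ there is $T\in[0,c+\beta(|x|)]$ such that $\phi(\cdot,x,v,d)$ lies in $\Omega$ on $[0,T]$, in $A$ on $[T,T+r]$, and in $\mathbb B_{\alpha(|x|)}$ on $[0,T+r]$.*

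The hypotheses of the main theorems of [8] are as follows.

**(P1)** There are an admissible $\tilde k$, a bounded open set $\Theta\ni0$, a number $\tilde h>0$ and $\sigma\in KL$ such that all solutions of (1.2) with $k=\tilde k$, $x(0)\in\Theta$ and an $\tilde h$-schedule stay in $\Theta$ and satisfy (2.2).

**(P2)** There are $r>0$ and sets $\Omega_1=\Theta,\Omega_2,\dots,\Omega_N$ covering $\mathbb R^n$ such that $\bigcup_{i<j}\Omega_i$ is $r$-robustly reachable from $\Omega_j$ for each $j\ge2$.

**(P3)** The same holds for an infinite sequence $\Omega_1=\Theta,\Omega_2,\dots$, and each compact set is covered by finitely many of its terms.

By [8, Theorem 3.2 and formula (3.6c)], (P1) and (P3) imply $\min\{\tilde h,r\}$-stabilizability. By [8, Theorem 3.1], (P1) and (P2) imply the same with a bounded feedback, which equals $\tilde k$ on $\Theta$ and takes finitely many values elsewhere.

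We now introduce three further notions. The first replaces (P1) by continuing the chain towards the origin.

**Definition 2.3:** *A **two-sided $h$-chain** consists of bounded neighborhoods $S_j$ of $0$ with $S_{j-1}\subseteq S_j$, controls $v_j\in U$ and times $T_j\ge0$, indexed by $j\in\mathbb Z$, such that:*

i) *every bounded set lies in some $S_j$, and every neighborhood of $0$ contains some $S_j$;*

ii) *$\{v_j:j\le0\}$ is bounded, and $\sup\{|f(d,z,v_i)|:d\in D,\ z\in S_j,\ i\le j\}\to0$ as $j\to-\infty$;*

iii) *for all $x\in S_j\setminus S_{j-1}$ and $d\in\mathcal D$ there is $T\in[0,T_j]$ such that $\phi(\cdot,x,v_j,d)$ lies in $S_j$ on $[0,T]$ and in $S_{j-1}$ on $[T,T+h]$.*

**Definition 2.4:** *A **control scale** is a nondecreasing family $(U_s)_{s>0}$ of bounded subsets of $U$, each containing $0$, with $M(s,U_s)\to0$ as $s\to0$.*

*A **causal controller** selects the value $u_i\in U$ held on $[\tau_i,\tau_{i+1})$ as an arbitrary function of $x(0)$, of $\tau_0,\dots,\tau_i$, and of $d|_{[0,\tau_i)}$. It is **stabilizing** for a class of schedules if there are $\sigma\in KL$ and a control scale such that (2.2) holds and $u_i\in U_{|x(0)|}$ for all $i$, all $x(0)\ne0$, all $d$ and all schedules in the class.*

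By (H2), the sets $\{u\in U:|u|\le s\}$ form a control scale. General scales are allowed so as to match the admissibility requirement of Definition 2.1. Causal controllers include dynamic and time-varying ones.

**Definition 2.5:** *Let $r\ge0$, $\rho>0$, and let $W\subseteq U$ be bounded. A **plan** with target $A$, tolerance $r$ and bounds $(\rho,W)$ consists of finitely many sets $X_0,\dots,X_{N-1}$, a number $\bar a>0$, and, for each $p$ and each $y\in X_p$, a **move** $(v,a)\in W\times(0,\bar a]$ such that, for all $d\in\mathcal D$,*

$$|\phi(t,y,v,d)|\le\rho\ \text{ on }[0,a+r],\qquad \phi(t,y,v,d)\in A\cup\bigcup_{q>p}X_q\ \text{ on }[a,a+r]. \tag{2.3}$$

*We then say that any point or subset of $A\cup\bigcup_pX_p$ can be **$r$-steered** to $A$ within $(\rho,W)$.*

In other words, the controller asks for $v$ to be held for time $a$, and an opponent may prolong the hold by up to $r$. The target must be reached in a bounded number of moves. Without disturbances, $0$-steering a point is ordinary steering by a piecewise constant input.

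The tolerance of a plan may always be decreased. Juxtaposing the lists of two plans shows that $r$-steering is transitive. It also shows that a finite union of sets that can be $r$-steered to $A$ can be $r$-steered to $A$.

**Lemma 2.6:** *Let $k=v$ on $B\setminus A$, and let $x\in B\setminus A$. Suppose that $\phi(\cdot,x,v,d)$ lies in $B$ on $[0,T]$ and in $A$ on $[T,T+r]$. Then, for every $r$-schedule, the solution of (1.2) from $x$ equals $\phi$ up to a sampling time $\tau\le T+r$ with $x(\tau)\in A$.*

**Proof:** The interval $[T,T+r]$ contains a sampling time. Let $\tau$ be the first sampling time at which $\phi\in A$. At all earlier ones, $\phi\in B\setminus A$, so the feedback selects $v$. ◁

**Lemma 2.7:** *Fix a causal controller, a state $x$, numbers $a,T,\rho>0$ and $r\ge0$, and a bounded $W\subseteq U$. Suppose that, for every $d$ and every schedule with gaps in $[a,a+r]$, there is a first sampling time $\tau\le T$ at which the solution from $x$ lies in $A$. Suppose also that $|x(t)|\le\rho$ on $[0,\tau]$ and $u(t)\in W$ on $[0,\tau)$. Then $x$ can be $r$-steered to $A$ within $(\rho,W)$.*

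**Proof:** Let $X_p$ be the set of all values $x(\tau_p)$ with $\tau_p<\tau$. It is empty for $pa\ge T$. For $y\in X_p$, choose one past that produces $y$, and assign the move $(u_p,a)$. The next gap in $[a,a+r]$ and the disturbance on it are arbitrary, so (2.3) holds. ◁

The next lemma is proved in the Appendix.

**Lemma 2.8:** *If $x$ can be $0$-steered to $A$ and $\eta>0$, then some neighborhood of $x$ can be $r$-steered to $\mathcal N(A,\eta)$ for some $r>0$.*

# 3. Main Results

The first theorem concerns a prescribed maximum allowable sampling period. The second concerns the existence of some positive sampling rate.

**Theorem 3.1:** *Assume (H1-2), and fix $h>0$. The following statements are equivalent.*

**(a)** *System (1.1) is $h$-stabilizable.*

**(b)** *(P1) and (P3) hold with $\tilde h=r=h$.*

**(c)** *There is a two-sided $h$-chain.*

**(d)** *Some causal controller is stabilizing for all $h$-schedules.*

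**(e)** *There are a proper function $V$, a control scale $(U_s)$, and a function $\rho:\mathbb R^n\setminus\{0\}\to(0,\infty)$ with $\rho(x)\to0$ as $x\to0$, such that every $x\ne0$ can be $h$-steered within $(\rho(x),U_{\rho(x)})$ to $\{V\le\theta\}$ for some $\theta=\theta(x)<V(x)$.*

**(f)** *There are an admissible $k$ and a proper $V$, locally semiconcave on $\mathbb R^n\setminus\{0\}$, such that*

$$V(\phi(t,x,k(x),d))\le e^{-t}V(x)\qquad\text{for all }x\in\mathbb R^n,\ d\in\mathcal D,\ t\in[0,h]. \tag{3.1}$$

*When these hold, the sets in (b) can be chosen bounded and open. The feedbacks in (a) and (f) can be chosen to take finitely many values on each compact subset of $\mathbb R^n\setminus\{0\}$.*

**Theorem 3.2:** *Assume (H1-2). System (1.1) is stabilizable with positive sampling rate if and only if (P1) and the following two conditions hold.*

**(A1)** *Every state can be $0$-steered to every neighborhood of the origin.*

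**(A2)** *There are $r>0$ and a bounded set $K$ to which every state can be $r$-steered.*

*Moreover, suppose that (P1) and (A1) hold, and that (P2) holds with some bounded set in place of $\Theta$. Then (P2) holds for $\Theta$ itself, possibly with smaller $r$. In particular, a bounded stabilizer with positive sampling rate exists.*

**Corollary 3.3:** *Assume (H1-2), and let $0<a<b$. If some causal controller is stabilizing for all schedules with gaps in $[a,b]$, then (1.1) is $(b-a)$-stabilizable.*

**Remark 3.4:** In (e), the number of moves, their lengths and the amount of decrease may depend on $x$ in any way, and $V$ may increase along the route. Stabilizability by bounded feedback is characterized by applying Theorem 3.1 to the control sets $\{u\in U:|u|\le R\}$. As in [8], measurements are exact and the feedback may be discontinuous. Our construction uses compactness and gives no explicit bound on the number of sets needed to cover a given region.

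The proofs rest on two lemmas. The first resolves difficulty 2) of the Introduction. Call a plan **short** if all its moves have $a\le h$, and there is $\mu>0$ such that $|\phi(t,y,v,d)|\ge\mu$ for all its states $y$ with their moves $(v,a)$, all $d$, and all $t\in[0,a]$.

**Lemma 3.5:** *If (d) holds, then every $x\ne0$ can be $h$-steered to $\mathbb B_{|x|/2}$ by a short plan within $(2\sigma(|x|,0),U_{|x|})$.*

**Proof:** Put $R=|x|$, $\rho_0=\sigma(R,0)\ge R$, $W=U_R$ and $M=M(3\rho_0,W)$. Let $L$ be a constant of (H1) for $\mathbb B_{3\rho_0}\times W$. Choose $T>0$ with $\sigma(R,T)\le R/4$. Then choose $a\in(0,h]$ so small that

$$\Delta(\tau):=\frac{Ma}{h}\,\tau e^{L\tau}\quad\text{satisfies}\quad\Delta(T+h)\le R/4.$$

In particular, $Ma\le R/4$.

A *history* of length $p$ is a list $(t_1,d_1),\dots,(t_p,d_p)$ with $t_i\in[a,a+h]$ and $d_i\in\mathcal D$. Its *guide* is the solution from $x$ under the given controller, with gaps $t_i'=\min\{t_i,h\}$ and with the concatenation of the disturbances $d_i|_{[0,t_i')}$. Let $\tau_i$, $z_i$ and $u_i$ be the sampling times, sampled states and inputs of the guide. Its gaps are at most $h$, so it obeys (2.2) and $u_i\in W$. The actual states are defined by

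$$y_0=x,\qquad y_{i+1}=\phi(t_{i+1},y_i,u_i,d_{i+1}).$$

Call the history *live* if $y_0,\dots,y_p$ exist and have norm greater than $R/2$. We show by induction that every live history satisfies

$$\tau_p<T,\qquad |y_p-z_p|\le\Delta(\tau_p). \tag{3.2}$$

This is clear for $p=0$. Assume (3.2), and take any $d\in\mathcal D$. The guide can be continued with a gap $h$, so $|\phi(t,z_p,u_p,d)|\le\rho_0$ on $[0,h]$. Since $e^{Lh}\Delta(\tau_p)\le\Delta(T+h)\le R/4$, estimate (2.1) gives

$$|\phi(t,y_p,u_p,d)-\phi(t,z_p,u_p,d)|\le e^{Lt}\Delta(\tau_p),\qquad t\in[0,h].$$

On $[h,h+a]$, the solution from $y_p$ moves by at most $Ma\le R/4$. It therefore exists and stays in $\mathbb B_{2\rho_0}$ on $[0,a+h]$.

Now extend the history by one step. If $t_{p+1}\le h$, then $|y_{p+1}-z_{p+1}|\le e^{Lt_{p+1}}\Delta(\tau_p)\le\Delta(\tau_{p+1})$. If $t_{p+1}>h$, then $\tau_{p+1}=\tau_p+h$ and

$$|y_{p+1}-z_{p+1}|\le e^{Lh}\Delta(\tau_p)+Ma\le\Delta(\tau_{p+1}).$$

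Finally, if $\tau_{p+1}\ge T$, then $|y_{p+1}|\le\sigma(R,T)+\Delta(T+h)\le R/2$, so the extension is not live. This proves (3.2).

Let $X_p$ be the set of endpoints of live histories of length $p$. Since $\tau_p\ge pa$, it is empty for $p\ge T/a$. For $y\in X_p$, choose one such history and assign the move $(u_p,a)$. The estimates above give (2.3) with $r=h$ and $A=\mathbb B_{R/2}$. On $[0,a]$ we have $|\phi(t,y,u_p,d)|\ge R/2-Ma\ge R/4$, so the plan is short. ◁

The second lemma resolves difficulty 1) by turning plans into an ordered family of tubes.

A **cell** consists of a center $y$, a control $v\in U$, and numbers $a,\varepsilon,\rho>0$ and $L\ge0$. We require that $L$ be a constant of (H1) for $\mathbb B_{3\rho}\times\{v\}$, that $2\varepsilon e^{L(a+h)}\le\rho$, and that

$$Z(s):=\{\phi(s,y,v,d):d\in\mathcal D\}\subseteq\mathbb B_\rho\qquad\text{for }s\in[0,a+h].$$

Put $\xi(s,z)=\varepsilon^{-1}e^{-Ls}\operatorname{dist}(z,Z(s))$. The *core*, the *tube* and the *landing set* of the cell are the open sets

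$$O=\{z:|z-y|<\varepsilon\},\qquad \Omega=\bigcup_{s\in[0,a]}\{\xi(s,\cdot)<2\},\qquad \Lambda=\bigcup_{s\in[a,a+h]}\{\xi(s,\cdot)<2\}.$$

Note that $O\subseteq\Omega\subseteq\mathbb B_{2\rho}$.

If $\zeta\in Z(s)$, then $\phi(t,\zeta,v,d)\in Z(s+t)$, by concatenation of disturbances. Apply (2.1) to those $\zeta\in Z(s)$ with $|z-\zeta|<2\varepsilon e^{Ls}$, and take the infimum. This gives, for all $d$,

$$\xi(s,z)<2\ \Longrightarrow\ \xi(s+t,\phi(t,z,v,d))\le\xi(s,z)\quad\text{for }0\le t\le a+h-s. \tag{3.3}$$

Taking $T=a-s$, we obtain:

**(T)** For each $z\in\Omega$ there is $T\in[0,a]$ such that, for all $d$, the solution $\phi(\cdot,z,v,d)$ lies in $\Omega$ on $[0,T]$ and in $\Lambda$ on $[T,T+h]$.

**Lemma 3.6:** *Assume (e). There are cells indexed by $j\in\mathbb Z$ and a nondecreasing sequence $R_j>0$, with $R_j\to0$ as $j\to-\infty$, such that the following hold with $G_j=\{0\}\cup\bigcup_{i\le j}O_i$:*

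i) *each $G_j$ is a neighborhood of $0$, and each bounded set lies in some $G_j$;*

ii) *$\Lambda_j\subseteq G_{j-1}$;*

iii) *$\Omega_j\subseteq\mathbb B_{R_j}$ and $v_j\in U_{R_j}$.*

*If the plans in (e) are short, we may also require:*

iv) *$a_j\le h$ and $\operatorname{dist}(0,\Omega_j)>0$.*

**Proof:** Say that a finite list of cells *leads to* a set $B$ if each landing set lies in the union of $B$ and the cores of the earlier cells. Concatenating lists that lead to $B$ gives a list that leads to $B$.

*Step 1: one point.* Fix $x\ne0$ and its plan, with target $A=\{V\le\theta\}$ and bounds $(\rho,U_\rho)$, where $\rho=\rho(x)$. Pick $\theta_x\in(\theta,V(x))$. Since $A$ is compact, there is $\eta\in(0,\rho]$ with $\mathcal N(A,\eta)\subseteq\{V<\theta_x\}$. For a short plan, also take $\eta\le\mu$. Let $L$ be a constant of (H1) for $\mathbb B_{3\rho}\times U_\rho$, and put

$$E=e^{L(\bar a+h)},\qquad \varepsilon_p=\eta(4E)^{p-N},\qquad p=0,\dots,N.$$

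Each $X_p$ lies in $\mathbb B_\rho$, so it contains a finite $\varepsilon_p/2$-net. At every point of this net, form the cell with the assigned move and with $\varepsilon=\varepsilon_p$. This is legitimate because $2E\varepsilon_p=\varepsilon_{p+1}/2\le\eta/2$.

The cores of level $p$ cover $\mathcal N(X_p,\varepsilon_p/2)$. By (2.3), the landing sets of level $p$ lie in

$$\mathcal N\Big(A\cup\bigcup_{q>p}X_q,\ \varepsilon_{p+1}/2\Big)\subseteq\mathcal N(A,\eta)\cup\bigcup_{q>p}\mathcal N(X_q,\varepsilon_q/2).$$

Listed by decreasing $p$, these cells therefore lead to $\{V<\theta_x\}$. Since $x\notin A$, one of the cores contains $x$. The tubes lie in $\mathbb B_{2\rho(x)}$. For a short plan, they are at distance at least $\mu/2$ from the origin.

*Step 2: one level set.* Let $c>0$. The compact set $\{V=c\}$ is covered by the cores from the lists of finitely many of its points. Concatenate these lists into a *block*. By compactness, there is $\delta_c\in(0,c/2)$ such that the cores of the block cover $\{|V-c|\le\delta_c\}$ and the block leads to $\{V<c-\delta_c\}$.

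*Step 3: all levels.* Apply the Lebesgue number lemma on each interval $[2^i,2^{i+1}]$, $i\in\mathbb Z$. We obtain an increasing sequence $(s_q)_{q\in\mathbb Z}$, with limits $0$ and $\infty$, and levels $c_q$ such that

$$[s_{q-1},s_q]\subset(c_q-\delta_{c_q},\,c_q+\delta_{c_q}).$$

The block of $c_q$ leads to $\{V<s_{q-1}\}$, and its cores cover $\{s_{q-1}\le V\le s_q\}$. Arrange these finite nonempty blocks by increasing $q$, and number their cells consecutively by $\mathbb Z$. The cores of the blocks before block $q$ cover $\{0<V\le s_{q-1}\}$. This proves i) and ii).

Since $c_q<2s_{q-1}$, the points $x$ used in block $q$ tend to $0$ as $q\to-\infty$. Let $R_j$ be the supremum of $2\rho(x)$ over the points $x$ that contribute a cell of index at most $j$. Then $R_j$ is finite and nondecreasing, it tends to $0$ as $j\to-\infty$, and iii) holds. Step 1 gives iv). ◁

**Proof of Theorem 3.1:**

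*(b) ⇒ (a).* This is [8, Theorem 3.2], as recalled in Section 2.

*(f) ⇒ (a).* Iterating (3.1) gives $V(x(t))\le e^{-t}V(x(0))$. A proper function lies between two $K_\infty$ functions of $|x|$, so (2.2) follows.

*(c) ⇒ (a).* Put $k(0)=0$ and $k=v_j$ on $S_j\setminus S_{j-1}$. By Definition 2.3 i), this defines $k$ everywhere, with finitely many values on each compact subset of $\mathbb R^n\setminus\{0\}$. By ii) and (H2), $k$ is admissible.

By iii), a solution sampled in $S_j$ stays in $S_j$ up to and including the next sampling time. Hence it stays there forever. By Lemma 2.6, if $i<j$, it is sampled in $S_i$ within time $\sum_{p=i+1}^j(T_p+h)$. Together with i), this gives Lyapunov stability, Lagrange stability and uniform attractivity, all uniformly in the disturbance and the schedule. These three properties imply a $KL$ estimate; see the proof of [8, Theorem 3.1].

*(a) ⇒ (d).* Use $k$ itself, with the control scale $U_s=k(\mathbb B_{\sigma(s,0)})$.

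*(d) ⇒ (e).* Apply Lemma 3.5, with $V(x)=|x|$ and $\rho(x)=2\sigma(|x|,0)$. The resulting plans are short.

*(e) ⇒ (c).* Take the cells of Lemma 3.6, and put

$$S_j=\{0\}\cup\bigcup_{i\le j}\Omega_i,\qquad T_j=a_j.$$

Then $G_j\subseteq S_j\subseteq\mathbb B_{R_j}$, so each $S_j$ is open and Definition 2.3 i) holds. The controls $v_i$ with $i\le j$ lie in $U_{R_j}$, and the supremum in ii) is at most $M(R_j,U_{R_j})$. Condition iii) follows from (T) and $\Lambda_j\subseteq G_{j-1}$.

It remains to deduce (b) and (f) from (a). By the implications above, we may use cells satisfying all of i)–iv) in Lemma 3.6.

*(a) ⇒ (b).* The feedback of the chain $(S_j)$ satisfies (P1) with $\Theta=S_1$ and $\tilde h=h$. By (T), the set $S_{j-1}$ is $h$-robustly reachable from $\Omega_j$, with

$$v=v_j,\qquad c=a_j,\qquad\beta=0,\qquad\alpha(s)=R_j\,s/\operatorname{dist}(0,\Omega_j).$$

Thus the bounded open sets $\Theta,\Omega_2,\Omega_3,\dots$ satisfy (P3) with $r=h$. More generally, if $\Theta$ is any neighborhood of $0$, choose $j$ with $S_j\subseteq\Theta$. Then $\Theta,\Omega_{j+1},\Omega_{j+2},\dots$ satisfy (P3).

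*(a) ⇒ (f).* Define $\psi(\lambda)=\max\{\lambda-1,0\}^3/(2-\lambda)$ for $0\le\lambda<2$, and $\psi(\lambda)=+\infty$ for $\lambda\ge2$. For $z\ne0$, put

$$w_j(z)=\inf_{s\in[0,a_j]}\big\{2hj-s+\psi(\xi_j(s,z))\big\},\qquad w(z)=\inf_{j\in\mathbb Z}w_j(z).$$

Set $w(0)=-\infty$ and $V=e^w$. Since $a_j\le h$,

$$w_j\ge2hj-h,\qquad w_j=+\infty\text{ outside }\Omega_j,\qquad w\le2hj\text{ on }G_j. \tag{3.4}$$

On a compact subset of $\mathbb R^n\setminus\{0\}$, the function $w$ is bounded above. By (3.4), only finitely many indices matter there: for very negative $j$ the tube $\Omega_j$ misses the set, and for large $j$ the function $w_j$ exceeds the bound. So $w(z)$ is finite and is attained at some index $j(z)$.

By (3.4), $w(z)\to-\infty$ as $z\to0$, and $w(z)\ge2hj+h$ for $|z|>R_j$. Together with the following fact, proved in the Appendix, this shows that $V$ is proper.

**FACT:** $V$ is continuous and locally semiconcave on $\mathbb R^n\setminus\{0\}$.

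Put $k(z)=v_{j(z)}$ and $k(0)=0$. If $0\ne z\in G_i$, then (3.4) gives $j(z)\le i$. Hence $k(G_i)\subseteq U_{R_i}$, and $k$ is admissible.

For $x=0$, inequality (3.1) is trivial. Fix $z\ne0$, $j=j(z)$, $t\in[0,h]$ and $d\in\mathcal D$. Let $s\in[0,a_j]$ satisfy $\xi_j(s,z)<2$. By (3.3), the point $z^+=\phi(t,z,v_j,d)$ exists. We claim that

$$w(z^+)\le2hj-s-t+\psi(\xi_j(s,z)). \tag{3.5}$$

If $s+t\le a_j$, this follows from (3.3) and the monotonicity of $\psi$. If $s+t>a_j$, then $z^+\in\Lambda_j\subseteq G_{j-1}$, so $w(z^+)\le2hj-2h\le2hj-s-t$. Taking the infimum over $s$ in (3.5) gives $w(z^+)\le w(z)-t$, which is (3.1). ◁

**Proof of Theorem 3.2:** Suppose that (1.1) is $h$-stabilizable. Theorem 3.1 gives (P1). Lemma 2.7, applied with gaps in $[h/2,h]$, shows that every state can be $h/2$-steered to every ball of positive radius about $0$. This gives (A1) and (A2).

Conversely, assume (P1), (A1) and (A2). Choose $\delta>0$ with $\mathbb B_{2\delta}\subseteq\Theta$. Apply (A1) and Lemma 2.8, with $A=\mathbb B_\delta$ and $\eta=\delta$, at each point of $\overline K$. Passing to a finite subcover, we see that $K$ can be $r_1$-steered to $\mathbb B_{2\delta}$ for some $r_1>0$. Put

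$$h=\min\{r,r_1,\tilde h/2\},\qquad U_s=\tilde k(\mathbb B_s)\cup\{u\in U:|u|\le s\}.$$

The family $(U_s)$ is a control scale. By transitivity, each $x$ with $|x|>2\delta$ can be $h$-steered to $\mathbb B_{2\delta}$, within $(\rho,U_\rho)$ for $\rho$ large enough. For $0<|x|\le2\delta$, apply Lemma 2.7 to $\tilde k$ with gaps in $[h,2h]$. This $h$-steers $x$ to $\mathbb B_{|x|/2}$ within $(\rho,U_\rho)$, where $\rho=\sigma(|x|,0)$. So (e) holds with $V(x)=|x|$, and (1.1) is $h$-stabilizable.

For the last assertion, let $\Omega'_1,\dots,\Omega'_N$ be the given chain, with $\Omega'_1$ bounded and with controls $v'_j$. Put $k=0$ on $\Omega'_1$, and $k=v'_j$ on $\Omega'_j\setminus\bigcup_{i<j}\Omega'_i$ for $j\ge2$. At most $N-1$ applications of Lemma 2.6 bring a sample into $\Omega'_1$. The elapsed time and the trajectory have bounds that depend only on the initial state. Lemma 2.7, with gaps in $[r/2,r]$, then gives (A2). Hence (1.1) is $h$-stabilizable for some $h>0$.

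By the proof of (a) ⇒ (b), there is a chain as in (P3), with constant $h$, that starts from the given $\Theta$. Truncate it once it covers $\Omega'_1$, and append $\Omega'_2,\dots,\Omega'_N$. This gives (P2) with constant $\min\{h,r\}$. ◁

**Proof of Corollary 3.3:** By Lemma 2.7, each $x\ne0$ can be $(b-a)$-steered to $\mathbb B_{|x|/2}$ within $(\rho,U_\rho)$, where $\rho=\sigma(|x|,0)\ge|x|$. Thus (e) holds with $h=b-a$. ◁

# 4. Examples and Applications

**Example 4.1:** We show that Corollary 3.3 is sharp for all $0<a<b$. Let $0<\ell<P$. Let $g$ be smooth and $P$-periodic, negative on $(0,\ell)$ and zero on $[\ell,P]$. Write $x=\varrho\,(\cos(2\pi\vartheta/P),\sin(2\pi\vartheta/P))$, and consider the planar system

$$\dot\vartheta=1,\qquad\dot\varrho=g'(\vartheta+u)\,\varrho,\qquad u\in U=[0,P]. \tag{4.1}$$

In Cartesian coordinates, the vector field is homogeneous of degree one and smooth away from $0$. It is therefore globally Lipschitz in $x$, uniformly in $u$. So (H1-2) hold, and $U_s=U$ is a control scale. Under a constant control $v$,

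$$\varrho(t)=\varrho(0)\exp\big(g(\vartheta(0)+v+t)-g(\vartheta(0)+v)\big).$$

Suppose first that $h\ge\ell$. Every closed interval of length $h$ contains a zero of $g$. Hence every move admits a prolongation of at most $h$ after which $\varrho$ has not decreased. So no $x\ne0$ can be $h$-steered to $\mathbb B_{|x|/2}$. By Lemma 3.5, system (4.1) is not $h$-stabilizable.

Suppose next that $0<b-a<\ell$ and $0<a\le P-\ell$. Pick $0<\eta<\min\{a,\ell-(b-a)\}$. For $x\neq0$, define $k(x)\in[0,P)$ by $\vartheta+k(x)\equiv\eta-a\pmod P$. Then $g(\eta-a)=0$, while $g<0$ on $[\eta,\eta+b-a]$. Thus $\varrho$ never exceeds its last sampled value, and each gap in $[a,b]$ multiplies it by at most a fixed number less than one. So $k$ is stabilizing for gaps in $[a,b]$.

By Corollary 3.3, system (4.1) is therefore $h$-stabilizable exactly when $h<\ell$. Given $0<a<b$ and any $h>b-a$, choose $\ell=h$ and $P=a+h$. The resulting system is stabilizable for gaps in $[a,b]$, but it is not $h$-stabilizable. ◁

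**Example 4.2:** Condition (P3) in Theorem 3.1 cannot be replaced by (P2), even when a bounded stabilizer exists. Consider $\dot z=\mathrm iz+u$ with $z,u\in\mathbb C$. Under a constant control $v$,

$$z(t)=e^{\mathrm it}\big(z(0)+vI(t)\big),\qquad I(t)=\sin t+\mathrm i(\cos t-1).$$

Let $k(z)=-\lambda z$ with $\lambda=1/\max\{1,|z|\}$. For $t\in[0,1]$,

$$|1-\lambda I(t)|^2\le1-\lambda(2\sin t-t^2)\le1-2\lambda t/3.$$

Hence, for every $1$-schedule,

$$|z(t)|\le|z(0)|\exp\Big(-\frac{t}{3\max\{1,|z(0)|\}}\Big).$$

So the system is $1$-stabilizable by a bounded feedback.

On the other hand, $|I|\le2$, so a constant control $v$ changes $|z|$ by at most $2|v|$, however long it is held. Under (P2), every state could be brought into the bounded set $\Theta$ while its norm changes by at most $2\sum_{j=2}^N|v_j|$. This is impossible. ◁

**Example 4.3:** Consider a system $\dot x=f(x,u)$ without disturbances that satisfies (H1-2) and (P1). Suppose that there are $v\in U$, a radially unbounded $C^1$ function $H\ge0$, and constants $R>H(0)$ and $\delta>0$ such that

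$$\nabla H(x)f(x,v)\le-\delta\qquad\text{whenever }H(x)\ge R.$$

Under the control $v$, a solution from $x\in\{H\ge R\}$ enters $\{H\le R\}$ within time $(H(x)-R)/\delta$ and stays there. Along it, $H$ never exceeds $H(x)$. Since $\{H\ge R\}$ is at positive distance from $0$, the set $\{H\le R\}$ is $r$-robustly reachable from it for every $r>0$.

Theorem 3.2 now gives a complete criterion. Such a system is stabilizable with positive sampling rate if and only if every state can be driven arbitrarily close to $0$ by piecewise constant open-loop inputs. In that case, $\tilde k$ on $\Theta$ and finitely many constant values outside $\Theta$ suffice. No relation between $\Theta$ and $\{H\le R\}$ is required. ◁

# Appendix

**Proof of Lemma 2.8:** Take a plan for $x$ with tolerance $0$ and bounds $(\rho,W)$. We may assume $\eta\le\rho$. Let $L$ be a constant of (H1) for $\mathbb B_{3\rho}\times W$. Put $E=e^{L\bar a}$ and $\delta_p=\eta(2E)^{p-N}$ for $p=0,\dots,N$. Choose $r>0$ with $rM(3\rho,W)\le\delta_0$.

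For $z\in X'_p:=\mathcal N(X_p,\delta_p)$, pick $y\in X_p$ with $|z-y|<\delta_p$, and give $z$ the move $(v,a)$ of $y$. By (2.1), the solutions from $z$ and $y$ differ by less than $E\delta_p=\delta_{p+1}/2$ on $[0,a]$. On $[a,a+r]$, the solution from $z$ moves by at most $\delta_0\le\delta_{p+1}/2$.

This solution therefore stays in $\mathbb B_{2\rho}$. On $[a,a+r]$, its distance from $A\cup\bigcup_{q>p}X_q$ is less than $\delta_{p+1}$. So the sets $X'_p$ form a plan with tolerance $r$ and target $\mathcal N(A,\eta)$. The set $\mathcal N(A,\eta)\cup\bigcup_pX'_p$ is open and contains $x$. ◁

**Proof of the Fact in the proof of Theorem 3.1:** Fix $z_0\ne0$, and let $Q$ be the closed ball of radius $|z_0|/2$ about $z_0$. Choose $C$ with $w<C$ on $Q$. The function $\psi$ is nondecreasing and continuous as a map into $[0,\infty]$. Hence $w$ is the infimum of the functions

$$F(z)=2hj-s+\psi\big(\varepsilon_j^{-1}e^{-L_js}|z-\zeta|\big),\qquad j\in\mathbb Z,\ s\in[0,a_j],\ \zeta\in Z_j(s).$$

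By (3.4), only finitely many indices $j$ allow $F<C$ somewhere on $Q$. So there is $\bar\lambda<2$ such that the argument of $\psi$ is at most $\bar\lambda$ whenever $z\in Q$ and $F(z)<C$. For these indices, the arguments have a common Lipschitz constant in $z$.

Consequently, there is a ball $Q'\subseteq Q$ about $z_0$ with the following property. If $F<C$ somewhere on $Q'$, then the argument of $\psi$ is at most $(2+\bar\lambda)/2$ throughout $Q'$.

The function $\psi$ is $C^2$ on $[0,2)$ and vanishes on $[0,1]$. For these $F$, the functions $e^F$ are therefore $C^2$ on $Q'$, with uniformly bounded first and second derivatives. Their infimum on $Q'$ is $V$. Thus $V$ is Lipschitz on $Q'$. For $C'$ large enough, $V(z)-C'|z|^2$ is an infimum of concave functions on $Q'$, and so it is concave. ◁
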